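# Random Spiking Neural Networks are Stable at Every Width: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Spiking neural networks (SNNs) compute with binary signals, so their robustness can be tested by flipping input bits. Araya, Datres and Kutyniok proved that a wide, randomly initialized integrate-and-fire classifier rarely changes its prediction when few bits are flipped. We give a short, self-contained proof of their theorem. A neuron sees its accumulated input only after rounding, so one estimate on rounded Gaussian variables controls its whole spike train. Jensen's inequality then carries this estimate through the layers. The argument needs no concentration of measure and no case analysis on the inputs. It also yields a stronger bound, valid at every width and every noise level.

## 1 Introduction

Spiking neural networks are studied as a low-energy alternative to conventional artificial neural networks (ANNs). Their neurons accumulate input over time, fire on reaching a threshold, and are then reset. This makes stability delicate: firing is discontinuous, and a single changed spike affects all later potentials.

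Araya et al. (2026) established stability for discrete-time networks at initialization. Consider a classifier $f^{L,T}$ with $L$ layers, width $n$, latency $T$, threshold $\theta>0$, $n_L$ classes and Gaussian weights $W$ (see Section 2). Let the input sequences $x,y$ differ in at most $\nu n$ coordinates at each time, where $\nu=\mathcal O(1/\sqrt n)$. Their main result, Theorem 2, states that for $n$ large enough

$$
\mathbb P_W\big[f^{L,T}(x,W)\ne f^{L,T}(y,W)\big]\le C\,n_LT^4(1+\theta)\,\nu^{1/2^{2L+1}}\log^{3/2}n+(L-1)e^{-c\,\nu^{1/2^{2L-1}}n}, \tag{1}
$$

with absolute constants $c,C>0$.

Their proof has two stages. For one neuron, it runs an induction over time that combines a bivariate Gaussian estimate with a dichotomy on the norms of the accumulated inputs. For the network, it dominates the number of disagreeing neurons by a binomial variable and applies a Chernoff bound in each layer. We replace the first stage by a Gaussian estimate in which these norms do not appear, and the second by a recursion for expectations.

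**Contributions.**

- We prove (1) from first principles. The entire argument consists of the two proofs following Theorems 1 and 2 below.
- The argument bounds the left side of (1) by $n_L\max\{1,64T^4/\theta^2\}\,\nu^{1/2^L}$ for all $n$ and $\nu$. This improves the exponent and removes the logarithm and the additive term. It also answers the question of Araya et al. on whether large width is needed.
- We recover their single-neuron theorem and their corollary on spectral simplicity, the latter with a degree independent of $n$.

### 1.1 Related works

**Stability of ANNs and SNNs.** The only earlier proof of (1) known to us is the original one. We keep its starting point, the unrolled membrane recursion (Lemma 4 of Araya et al.), which we rederive in one line. The idea of following disagreements from layer to layer comes from Jonasson et al. (2023). They treat sign networks with zero threshold and no time dynamics, find a disagreement probability of square-root order in each layer, and prove stability at bounded depth. Jonasson (2026) studies such networks with Gaussian biases. Applying Jensen's inequality to a recursion of this kind is a standard device.

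**Spiking and quantization.** That integrate-and-fire neurons act as quantizers is well known (Rueckauer et al., 2017; Moser and Lunglmayr, 2023). Nguyen et al. (2025) describe the corresponding families of parallel hyperplanes. Our Gaussian estimate resembles bounds for quantized random projections (Datar et al., 2004; Jacques, 2015), which are variants of Buffon's needle problem. Those bounds use a uniformly random shift of the quantizer. A spiking neuron has no such shift, and we use the random length of a planar Gaussian vector in its place. The reduction to the plane is classical and underlies the formula of Sheppard (1899) for zero threshold.

### 1.2 Notation

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm and $d_H$ for the Hamming distance. Thus $\|x-y\|=2\sqrt{d_H(x,y)}$ on $\{-1,1\}^n$. We set $\operatorname{sign}(0)=1$. The nondecreasing function

$$
q(z):=\max\{\lfloor z\rfloor,0\}=\sum_{j\ge1}\mathbf 1\{z\ge j\}
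$$

counts the positive integers not exceeding $z$.

## 2 The discrete-time LIF model

We use the model of Araya et al. (2026).

**Definition 1 (sLIF neuron).** A *sign leaky integrate-and-fire* neuron has weights $w\in\mathbb R^n$, threshold $\theta>0$ and leak $\beta\in[0,1]$. On input $x=(x_t)_{t\in[T]}\in(\{-1,1\}^n)^T$, it starts from $u_0=0$, $s_0=-1$ and computes

$$
u_t=\beta u_{t-1}+w^\top x_t-\tfrac\theta2(s_{t-1}+1),\qquad s_t=\operatorname{sign}(u_t-\theta).
$$

It *fires* at time $t$ if $s_t=1$. Its *spike train* is $(s_t(x))_{t\in[T]}$.

**Definition 2 (sLIF SNN).** An $L$-layer network is given by matrices $W^{(l)}\in\mathbb R^{n_l\times n_{l-1}}$, $l\in[L]$. Put $s^{(0)}_t=x_t$. Neuron $i$ of layer $l$ takes the $i$-th row of $W^{(l)}$ as its weights and $(s^{(l-1)}_t)_{t\in[T]}$ as its input. Its spike train is $(s^{(l)}_{t,i})_{t\in[T]}$. The associated classifier is

$$
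f^{L,T}(x,W)=\arg\max_{i\in[n_L]}\sum_{t=1}^T s^{(L)}_{t,i},
$$

with ties resolved by any fixed rule.

**Assumptions.** As in the original theorem, $\beta=1$, $n_0=\dots=n_{L-1}=n$, and all weights are independent $\mathcal N(0,1/n)$ variables. Input sequences are arbitrary, and we call them *static* when they are constant in time. Appendix B treats $\beta<1$.

## 3 Noise sensitivity of Boolean functions

This section is needed only for Corollary 1.

**Noise sensitivity.** Let $x$ be uniform on $\{-1,1\}^n$, and obtain $y$ by flipping each coordinate of $x$ independently with probability $\nu$. For $f:\{-1,1\}^n\to\{-1,1\}$, put $\mathbf{NS}_\nu(f)=\mathbb P[f(x)\ne f(y)]$. For a random $f$, put $\mathbf{ENS}_\nu(f)=\mathbb E\,\mathbf{NS}_\nu(f)$.

**Spectral concentration.** Write $f(x)=\sum_{S\subseteq[n]}\hat f(S)\prod_{i\in S}x_i$. By O'Donnell (2014, Proposition 3.3), every such $f$ satisfies

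$$
\sum_{|S|>1/\nu}\hat f(S)^2\le3\,\mathbf{NS}_\nu(f)\qquad\text{for }0<\nu\le\tfrac12. \tag{2}
$$

## 4 Noise stability of SNN classifiers

For input sequences $x,y\in(\{-1,1\}^n)^T$, let

$$
\bar\nu_t:=\frac1{nt}\sum_{k=1}^t d_H(x_k,y_k)
$$

be the fraction of bits on which they differ up to time $t$.

**Single neuron stability.** We bound the probability of a change anywhere in the spike train.

**Theorem 1.** *Consider an sLIF neuron with $\beta=1$, $\theta>0$ and $w\sim\mathcal N(0,I_n/n)$. For all $n\ge1$, all input sequences $x,y$ and all $t\in[T]$,*

$$
\mathbb P_w\big[s_k(x)\ne s_k(y)\text{ for some }k\le t\big]\le\frac{8t^2}{\theta}\sqrt{\bar\nu_t}.
$$

*Proof.*

*Step 1: Removing the reset.* Let $X_k=x_1+\dots+x_k$ and $Y_k=y_1+\dots+y_k$. On input $x$, let $N_k$ be the number of firings up to time $k$, with $N_0=0$. Summing the recursion gives $u_k=w^\top X_k-\theta N_{k-1}$. Since $N_{k-1}+1$ is a positive integer,

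$$
s_k(x)=1\iff q(w^\top X_k/\theta)\ge N_{k-1}+1.
$$

The integers $q(w^\top X_k/\theta)$ therefore determine the spikes one after another. Hence the two spike trains agree up to time $t$ unless

$$
q(w^\top X_k/\theta)\ne q(w^\top Y_k/\theta)\quad\text{for some }k\le t. \tag{3}
$$

*Step 2: Gaussian estimate.* We claim that for $g\sim\mathcal N(0,I_n)$ and all $a,b\in\mathbb R^n$,

$$
\mathbb P\big[q(g^\top a)\ne q(g^\top b)\big]\le4\|a-b\|. \tag{4}
$$

Both sides depend only on the Gram matrix of $a$ and $b$, so we may take $a,b,g$ in $\mathbb R^2$. Write $g=RU$, where $U$ is uniform on the unit circle, $R$ is independent of $U$, and $\mathbb P[R\ge r]=e^{-r^2/2}$ for $r\ge0$.

Put $F(z)=\mathbb E\,q(zR)$. This function vanishes for $z\le0$, and it is continuous at $0$ because $0\le F(z)\le|z|\,\mathbb ER$. For $z>0$ we have $F(z)=\sum_{j\ge1}e^{-j^2/(2z^2)}$. The differentiated series converges locally uniformly, so

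$$
0\le F'(z)=\frac1z\sum_{j\ge1}\Big(\frac jz\Big)^2e^{-(j/z)^2/2}\le\frac4z\sum_{j\ge1}e^{-j/z}=\frac{4/z}{e^{1/z}-1}\le4.
$$

Here we used that $r^2e^{r-r^2/2}$, for $r>0$, attains its maximum value $4$ at $r=2$. Thus $F$ is $4$-Lipschitz on $\mathbb R$.

Now condition on $U$. Since $q$ is nondecreasing, the integer $q(RU^\top a)-q(RU^\top b)$ is either nonnegative for all $R$ or nonpositive for all $R$. The probability that it is nonzero is therefore at most the absolute value of its mean, which is

$$
|F(U^\top a)-F(U^\top b)|\le4\|a-b\|.
$$

Averaging over $U$ proves (4).

*Step 3: Union bound.* For $k\le t$, the triangle and Cauchy–Schwarz inequalities give

$$
\|X_k-Y_k\|\le\sum_{j=1}^t2\sqrt{d_H(x_j,y_j)}\le2t\sqrt{n\bar\nu_t}. \tag{5}
$$

Apply (4) with $g=\sqrt n\,w$, $a=X_k/(\theta\sqrt n)$ and $b=Y_k/(\theta\sqrt n)$. Each of the $t$ events in (3) has probability at most $8t\sqrt{\bar\nu_t}/\theta$, and the theorem follows. ∎

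**Remarks.** For dynamic inputs, cancellations can make $\|X_k\|$ small or zero, which is why the original proof distinguishes cases. Estimate (4) involves only $\|a-b\|$, so cancellations are harmless.

Theorem 1 of Araya et al. bounds $\mathbb P_w[s_t(x)\ne s_t(y)]$ by $C(1+\theta)t^2\sqrt{\bar\nu_t}\log n$. This follows with $C=8$ once $\log n\ge1/\theta$. Their proof also takes $n$ large in terms of $\theta$. Their variant for static inputs, without the logarithm, holds with $C=1$ for every $n$ (Appendix A).

**Multiple neurons.** The bound in Theorem 1 holds for every pair of inputs and is concave in $\bar\nu_t$. We can therefore average it over the earlier layers.

**Theorem 2.** *Let $f^{L,T}$ be an sLIF classifier under the assumptions of Section 2, and put $K=\max\{1,8T^2/\theta\}$. For all $n\ge1$ and all input sequences $x,y$,*

$$
\mathbb P_W\big[f^{L,T}(x,W)\ne f^{L,T}(y,W)\big]\le n_LK^2\,\bar\nu_T^{\,1/2^L}. \tag{6}
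$$

*In particular, if $d_H(x_t,y_t)\le\nu n$ for all $t$, with $\nu\in[0,1]$, then (1) holds with $C=64$ and any $c>0$ whenever $\log n\ge\max\{1,\theta^{-4/3}\}$.*

*Proof.* For $l\in[L]$, let $p_l$ be the probability that a given neuron of layer $l$ has different spike trains on $x$ and $y$. By symmetry, $p_l$ does not depend on the neuron. Put $p_0=\bar\nu_T$. For $0\le l<L$, let $D_l$ be the fraction of the $nT$ bits $s^{(l)}_{t,i}$ that differ between the two runs. Then $\mathbb ED_l\le p_l$.

The matrix $W^{(l+1)}$ is independent of the two outputs of layer $l$. Conditioning on these outputs, Theorem 1 and Jensen's inequality give

$$
p_{l+1}\le K\,\mathbb E\sqrt{D_l}\le K\sqrt{p_l}.
$$

Since $K\ge1$, induction yields $p_l\le K^2\bar\nu_T^{\,1/2^l}$. The prediction can change only if one of the $n_L$ output spike trains changes, so a union bound proves (6).

For the last assertion, $\bar\nu_T\le\nu\le1$ gives $\bar\nu_T^{\,1/2^L}\le\nu^{1/2^{2L+1}}$, while

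$$
K^2\le64T^4\max\{1,\theta^{-2}\}\le64T^4\log^{3/2}n.
$$

So the right side of (6) is at most the first term on the right side of (1). ∎

Averaging over the inputs gives spectral simplicity.

**Corollary 1.** *Let $n_L=2$, label the classes by $\pm1$, and let $f$ be the restriction of $f^{L,T}(\cdot,W)$ to static inputs. For all $n\ge1$ and $0<\nu\le1/2$,*

$$
\mathbf{ENS}_\nu(f)\le2K^2\nu^{1/2^L}\qquad\text{and}\qquad\mathbb E_W\sum_{|S|>1/\nu}\hat f(S)^2\le6K^2\nu^{1/2^L}.
$$

*Proof.* For the random pair $x,y$ of Section 3, we have $\mathbb E\bar\nu_T=\nu$. Averaging (6) and using the concavity of $z\mapsto z^{1/2^L}$ gives the first bound. The second follows from (2). ∎

**Remarks.** The condition on $n$ under which we obtain (1) does not involve $T$, $L$ or $\nu$. Its dependence on $\theta$ cannot be removed (Appendix C).

The comparison that ends the proof of Theorem 2 also shows that Corollary 1 contains the corollary of Araya et al. Moreover, for $\epsilon\in(0,1)$, the expected Fourier weight above degree $(6K^2/\epsilon)^{2^L}$ is at most $\epsilon$, whatever the input dimension.

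## 5 Conclusion

The stability of random integrate-and-fire classifiers follows from three facts. Spikes depend only on rounded input sums, nearby Gaussian projections usually round to the same integer, and the square root is concave. None of these facts requires a wide network.

**Future directions.**

- We have not determined the optimal power of $T$ in (6).
- For $\beta<1$, our constant is exponential in $T$. We do not know whether a polynomial bound holds for all input sequences.

## Appendix

The following complements are not used in the proof of (1). We say that $\tau$ *separates* two real numbers if exactly one of them is at least $\tau$.

### A Static inputs

**Lemma 1.** *For static inputs, the probability in Theorem 1 is at most $t^2\sqrt{\bar\nu_t}$.*

*Proof.* Identify the static sequences with vectors $x,y\in\{-1,1\}^n$. If the spike trains first differ at time $k\le t$, the two runs share the count $N_{k-1}$. By Step 1, one of the at most $t^2$ numbers $j\theta/k$, with $1\le j\le k\le t$, then separates $w^\top x$ and $w^\top y$.

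Fix such a number $\tau$. The unit vectors $a=x/\sqrt n$ and $b=y/\sqrt n$ form an angle $\gamma\in[0,\pi]$ with $\sin(\gamma/2)=\|a-b\|/2=\sqrt{\bar\nu_t}$. Pass to the plane as in Step 2, but condition on $R$. The sets $\{U:U^\top a\ge\tau/R\}$ and $\{U:U^\top b\ge\tau/R\}$ are arcs, possibly empty, that differ by a rotation through $\gamma$. Their symmetric difference has length at most $2\gamma$. So $\tau$ separates $w^\top x$ and $w^\top y$ with probability at most $\gamma/\pi\le\sin(\gamma/2)=\sqrt{\bar\nu_t}$. A union bound over $\tau$ finishes the proof. ∎

### B Leaky neurons

**Lemma 2.** *For every $\beta\in[0,1]$, inequality (6) and Corollary 1 hold with $K=\max\{1,8T2^T/\theta\}$.*

*Proof.* Redefine $X_k=\sum_{j\le k}\beta^{k-j}x_j$, and $Y_k$ likewise. Inequality (5) remains true. On input $x$, a neuron fires at time $k$ exactly when

$$
w^\top X_k\ge\tau:=\theta\Big(1+\sum_{j=1}^{k-1}\beta^{k-1-j}\,\frac{s_j+1}2\Big).
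$$

As $k\le T$ and the spike history vary, there are fewer than $2^T$ possible pairs $(k,\tau)$, all with $\tau\ge\theta$.

At their first disagreement, the two runs share the same $\tau$, and it separates $w^\top X_k$ and $w^\top Y_k$. Hence $q(w^\top X_k/\tau)\ne q(w^\top Y_k/\tau)$. For each fixed pair $(k,\tau)$, this has probability at most $8T\sqrt{\bar\nu_T}/\theta$ by (4) and (5). The spike trains therefore differ with probability at most $K\sqrt{\bar\nu_T}$. This is the only property of a neuron used to prove (6) and Corollary 1. ∎

### C Dependence on the threshold

We show that "$n$ large enough" in (1) must depend on $\theta$. Take $L=1$, $T=2$, two classes and $\theta=1/n$. Let $\mathbf 1$ be the all-ones vector and $e_1$ the first basis vector, and set

$$
x=(\mathbf 1,-\mathbf 1),\qquad y=(\mathbf 1,-\mathbf 1+2e_1).
$$

Then $\nu=1/n$, so the right side of (1) tends to $0$ as $n\to\infty$.

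Relabel the classes so that class 1 is predicted when neither neuron fires. Let $v$ and $w$ be the weights of neurons 1 and 2, and consider the event

$$
v^\top\mathbf 1<0,\qquad v_1<0,\qquad w^\top\mathbf 1<0,\qquad 2w_1\ge\theta.
$$

We have $X_2=0$ and $Y_2=2e_1$. On this event, neither neuron fires on $x$, while on $y$ only neuron 2 fires, at time 2. So the prediction changes.

The vector $(v^\top\mathbf 1,\sqrt n\,v_1,w^\top\mathbf 1,\sqrt n\,w_1)$ converges in law to $\mathcal N(0,I_4)$, and $\sqrt n\,\theta\to0$. The probability of the event thus tends to $1/16$, and (1) fails for all large $n$ along this sequence. Neuron 2 alone shows that the single-neuron bound $C(1+\theta)t^2\sqrt{\bar\nu_t}\log n$ likewise requires $n$ to be large in terms of $\theta$.
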